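# Generic nonuniqueness under sticking loads in three-dimensional contact with small Coulomb friction

Claude

*Autonomous unpublished manuscript*

This paper studies the static Signorini problem with Coulomb friction for a smooth, homogeneous, isotropic, three-dimensional elastic body. It is a complementarity problem over a field of circular cones. The friction coefficient is $\mu m(x)$, where $\mu>0$ is any sufficiently small number and $m$ is a fixed smooth profile compactly supported in the contact boundary. If that boundary is a closed surface, $m$ may be constant. Call a body force *sticking* if, in each of its equilibria, the reaction lies in the interior of the friction cone on a set of positive area. We prove that the sticking forces form a nonempty open subset of $L^q$ for $3/2<q<3$, and that a Baire generic sticking force has uncountably many equilibria. It follows that, for each such $\mu$, there are polynomial body forces with arbitrarily many equilibria, and that this multiplicity survives small perturbations of the force. Thus no bound on the friction coefficient ensures uniqueness for all loads. The generic statement is false in general for $q>3$.

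**Keywords:** variational analysis; circular cone; Coulomb friction; Signorini problem; nonuniqueness; topological degree; Baire category

**AMS Subject Classifications:** 49J40; 74M10; 74M15; 90C33

## 1. Introduction

Coulomb's law confines the force $t$ that a rigid obstacle exerts on a body to a *circular cone*. Let $N$ be the inward unit normal to the body, and split vectors as $t=t_T+t_NN$. For a friction coefficient $\kappa=\tan\theta>0$ the cone is

$$\mathcal L_\theta:=\{t\in\mathbb R^3\mid |t_T|\le\kappa t_N\}.\tag{1.1}$$

The static contact law relates $t$ to the displacement $u$ by the complementarity system [2]

$$t\in\mathcal L_\theta,\qquad \hat u:=u+\kappa|u_T|N\in\mathcal L_{\frac\pi2-\theta},\qquad t\cdot\hat u=0.\tag{1.2}$$

Equivalently, $u_N\ge0$, $t_Nu_N=0$, $|t_T|\le\kappa t_N$ and $t_T\cdot u_T=-\kappa t_N|u_T|$. We denote the set of such pairs $(u,t)$ by $\mathcal G_\kappa$. If $t\in\operatorname{int}\mathcal L_\theta$, then $u=0$ and the body *sticks*.

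Motivated by friction constraints in robotic grasping, Zhou, Chen and Mordukhovich [1] characterized full and tilt stability in optimization over circular cones. These properties require the solution to be locally unique and Lipschitzian in the data. The present paper asks whether such behaviour can be expected when the contact forces are determined by elastic equilibrium and (1.2). Because of the term $\kappa|u_T|N$, this system is not the optimality system of a circular cone program.

The equilibrium problem goes back to Duvaut and Lions [3]. Existence for small friction was proved by Nečas, Jarušek and Haslinger [4] and extended in [5,6]; see [7] for large friction in the plane. Discretized problems have a unique solution below a mesh-dependent threshold [8], and coderivative analysis has been applied to them in that regime [9]. Multiple solutions are known for sufficiently large friction [10,11], and for the quasistatic evolution problem with small friction [12]. Renard [13] proved uniqueness under a hypothesis on the slip direction of one solution. Whether small friction alone implies uniqueness for the continuous static problem is recorded as open by Ballard and Iurlano [14, Section 2.2].

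Our first goal is to answer this question negatively in three dimensions. Our second and main goal is to show that multiplicity is both infinite and typical once sticking occurs. We consider any smooth, homogeneous, isotropic body clamped on part of its boundary. The friction coefficient is $\mu m(x)$, where $m$ is smooth and compactly supported in the contact boundary, and $0<\mu\le\mu_0$. For $3/2<q<3$, and so in particular for square integrable forces, Theorem 5.2 establishes the following.

- The body forces all of whose equilibria have a reaction interior to the cone on a set of positive area form a nonempty open subset of $L^q$.
- For a residual set of these forces, the set of equilibria contains a Cantor set.
- For each $k$, an open dense set of these forces has at least $k$ equilibria.

All three sets depend on $\mu$.

The mechanism uses the curvature of the circular cone. In the second-order conditions of [1], curvature contributes a stabilizing term. If the slip direction oscillates rapidly, the analogous term here produces an oscillating pressure, and the resulting friction force has a destabilizing mean. This gives a localized slip pattern of degree $-1$. Inserting a small copy of it into a stick zone splits a set of equilibria of degree $d$ into sets of degrees $-d$ and $2d$, and Baire's theorem lets us repeat the splitting indefinitely. An effect of elastic coupling on averaged friction was found, for plane steady sliding, in [15]. The last step resembles Newhouse's construction of infinitely many sinks [16].

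Section 2 reduces the problem to the boundary and defines the degree. Section 3 shows that sticking persists at small scales. Section 4 constructs the slip pattern in a half-space. Section 5 proves the main theorem and shows that it can fail for $q>3$ or without sticking.

We write $\|\cdot\|_\sigma$ for the norm of $H^\sigma$ on the boundary, and $B_r$ for a planar or geodesic disc. Fix a radial $\eta\in C_c^\infty(B_1)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$, and put $\eta_r(x):=\eta(x/r)$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Tools of elasticity and variational analysis

The following assumptions hold throughout. The set $\Omega\subset\mathbb R^3$ is a bounded connected domain with $C^\infty$ boundary $\Gamma$. It is filled by a homogeneous isotropic material with shear modulus $1$ and Poisson ratio $\nu\in(-1,\frac12)$. The clamped part $\Gamma_D$ and the contact part $\Gamma_C$ are nonempty open subsets of $\Gamma$ with disjoint closures. The rest of $\Gamma$ is free of traction, and the initial gap is zero. The friction coefficient is $\mu m$, where

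$$m\in C_c^\infty(\Gamma_C),\qquad 0\le m\le1,\qquad m\not\equiv0,\qquad 0<\mu\le\mu_0.$$

If $\Gamma_C$ is a component of $\Gamma$, one may take $m=1$ on it. The number $\mu_0\le1$ will be decreased finitely many times and depends only on $\Omega,\Gamma_C,\Gamma_D,\nu,m$. Fix $\chi\in C_c^\infty(\Gamma_C)$ with $0\le\chi\le1$ and $\chi=1$ near $\operatorname{supp}m$.

Let $\Lambda$ be the elastic displacement-to-traction map on $\Gamma$. It is a symmetric classical pseudodifferential operator of order one [17]. In an orthonormal frame with third vector $N$, its principal symbol is that of the half-space operator

$$\Lambda_0w=\big(Aw_T-\beta\nabla w_N,\ \ \alpha|\nabla|w_N+\beta\operatorname{div}w_T\big).\tag{2.1}$$

Here $A$ has the symbol $|k|I+(\alpha-1)k\otimes k/|k|$, and

$$\alpha=\frac{4(1-\nu)}{3-4\nu}\in(1,2),\qquad\beta=2-\alpha>0.$$

We use two standard properties of such operators; see [18,19]. Off the diagonal, the kernel of $\Lambda$ is $O(|x-y|^{-3})$ and its gradient is $O(|x-y|^{-4})$. Moreover, Calderón's commutator estimate gives

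$$\|[\Lambda,\varphi]v\|_0\le C\|\varphi\|_{C^1}\|v\|_0.\tag{2.2}$$

By Korn's inequality, $\langle\Lambda v,v\rangle\ge c\|v\|_{1/2}^2-C\|v\|_0^2$, and the last term can be dropped if $v=0$ on $\Gamma_D$. Hence, for small $\mu_0$,

$$\langle\Lambda v,v\rangle-\mu\big|\langle m(\Lambda v)_N,|v_T|\rangle\big|\ge c\|v\|_{1/2}^2\quad\text{whenever }v=0\text{ on }\Gamma_D.\tag{2.3}$$

Let $q>3/2$. For a body force $f\in L^q(\Omega;\mathbb R^3)$, let $-g$ be the traction of the displacement that $f$ produces when all of $\Gamma$ is clamped. Elliptic regularity shows that $f\mapsto g$ is a bounded map into

$$X:=W^{1-1/q,q}(\Gamma;\mathbb R^3).$$

The map is onto, since a $W^{2,q}$ field with zero trace can have any normal derivative in $X$. Also, $X$ embeds in $H^s$ for some $s\in(0,1)$. A boundary displacement $u$ determines the displacement in $\Omega$ and has the traction $t=\Lambda u-g$.

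**Definition 2.1 (equilibria)** Let $K:=\{v\in H^{1/2}(\Gamma;\mathbb R^3)\mid v=0\text{ on }\Gamma_D,\ v_N\ge0\text{ on }\Gamma_C\}$. An *equilibrium* for the load $g\in L^2$ is a field $u\in K$ such that $t=\Lambda u-g$ satisfies

$$\langle t,v-u\rangle+\langle b,|v_T|-|u_T|\rangle\ge0\quad\text{for all }v\in K\tag{2.4}$$

with $b=\mu mt_N$.

This is the usual weak formulation. Testing with normal variations shows that $t_N\ge0$ on $\Gamma_C$.

If instead a nonnegative $b\in H^{-1/2}$ supported in $\operatorname{supp}m$ is given, then (2.4) is the convex *Tresca problem*. It has a unique solution $u=u(b,g)$, and $\|u\|_{1/2}\le C\|g\|_0$. Adding the inequalities for two sets of data gives, for bounded loads,

$$\|u(b,g)-u(b',g')\|_{1/2}^2\le C\big(\|b-b'\|_{-1/2}+\|g-g'\|_0\big).\tag{2.5}$$

The next lemma is a version of the shift estimate of [4,5]. We prove it because we need it for every weak solution.

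**Lemma 2.2 (regularity of tractions)** *Let $g\in L^2$.*

(a) *If $b\in L^2$, the Tresca solution satisfies $\|\chi u\|_1+\|\chi t\|_0\le C_0(\|g\|_0+\|b\|_0)$.*

(b) *Every equilibrium has $\chi u\in H^1$ and $\chi t\in L^2$, and $(u,t)\in\mathcal G_{\mu m}$ almost everywhere on $\{m>0\}$.*

*Proof* Inequality (2.4) says that $j(v):=\langle t,v\rangle+\langle b,|v_T|\rangle$ is nonnegative on $K$ and vanishes at $u$. Since $j(u)=j(\chi^2u)+j((1-\chi^2)u)$, we have $j(\chi^2u)=0$. Put $z:=\chi u$. Then

$$\langle\chi t,z-v\rangle+\langle b,|z_T|-|v_T|\rangle\le0\quad\text{for all }v\in H^{1/2}\text{ with }v_N\ge0.\tag{2.6}$$

Moreover $\chi t=\Lambda z-g'$, where $g':=\chi g+[\Lambda,\chi]u$ satisfies $\|g'\|_0\le C\|g\|_0$.

Regard fields as functions $(v_T,v_N)$ with values in $\mathbb R^3\times\mathbb R$. Let $P$ be the pointwise orthogonal projection that makes the first component tangential, and extend $\Lambda$ as $\Lambda P$. Let $D:=(1-\Delta_\Gamma)^{1/2}$ act componentwise, use the norms $\|D^\sigma\cdot\|_0$, and set

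$$J_\varepsilon:=(1+\varepsilon D)^{-1},\qquad Q_\varepsilon:=(DJ_\varepsilon)^{1/2},\qquad\text{so that }I-J_\varepsilon=\varepsilon Q_\varepsilon^2.$$

With the positive measure $d\varpi=\varepsilon\sqrt\lambda\,d\lambda/(\pi(1+\varepsilon^2\lambda))$ we have

$$J_\varepsilon=\int_0^\infty(D^2+\lambda)^{-1}d\varpi,\qquad DQ_\varepsilon^2=\int_0^\infty\big(I-\lambda(D^2+\lambda)^{-1}\big)d\varpi.$$

The resolvents have nonnegative kernels. Therefore $J_\varepsilon$ preserves positivity and $\|Q_\varepsilon|z_T|\|_{1/2}\le\|Q_\varepsilon z\|_{1/2}$. Taking $v=PJ_\varepsilon z$ in (2.6), for which $|v_T|\le J_\varepsilon|z_T|$, we get

$$\langle Q_\varepsilon\Lambda z,Q_\varepsilon z\rangle\le\big(\|g'\|_0+\|Q_\varepsilon b\|_{-1/2}\big)\|Q_\varepsilon z\|_{1/2}.$$

The functions $(\lambda/(1+\varepsilon\lambda))^{1/2}$, $\lambda\ge1$, form a bounded family of symbols of order $1/2$. By the functional calculus [19, Chapter XII], the $Q_\varepsilon$ form a bounded family of scalar pseudodifferential operators of order $1/2$. Their commutators with $\Lambda$ and $P$ thus have orders $1/2$ and $-1/2$, uniformly in $\varepsilon$. By Korn's inequality the left side above is at least $c\|Q_\varepsilon z\|_{1/2}^2-C\|z\|_{1/2}^2$. Hence

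$$\|Q_\varepsilon z\|_{1/2}\le C\big(\|g\|_0+\|Q_\varepsilon b\|_{-1/2}\big).\tag{2.7}$$

Letting $\varepsilon\downarrow0$ proves (a).

For an equilibrium we have $b=\mu m(\Lambda z-g')_N$, and one more commutation gives

$$\|Q_\varepsilon b\|_{-1/2}\le C\mu\big(\|Q_\varepsilon z\|_{1/2}+\|g\|_0\big).$$

The left side of (2.7) is finite, so it absorbs the first term when $\mu_0$ is small. Thus $z\in H^1$ and $\chi t\in L^2$. The pointwise law now follows from $j\ge0$ on $K$ and $j(\chi^2u)=0$. $\square$

**Definition 2.3 (sticking loads)** The *stick zone* of an equilibrium is the set of points where $m>0$ and $|t_T|<\mu mt_N$. A load, or a body force, is *sticking* if each of its equilibria has a stick zone of positive area. We denote the set of sticking loads in $X$ by $\mathcal U$.

Next we introduce the degree. Assume that $\mu_0C_0\le\frac12$, fix any $c_*>0$, and consider loads with $\|g\|_0<c_*$. The set

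$$\mathcal K:=\{p\in L^2(\Gamma)\mid p\ge0,\ \|p\|_0\le2C_0c_*\}$$

is convex and compact in $Y:=H^{-1/2}(\Gamma)$. Let $\Pi$ be the metric projection of $Y$ onto $\mathcal K$. Define $\Phi_g(p):=\chi t_N$, where $t$ is the traction of $u(\mu m\Pi p,g)$.

By (2.5) and Lemma 2.2, $\Phi_g(p)$ is jointly continuous and lies in $\mathcal K$. Its fixed points form a compact set $Z(g)$, and $u\mapsto\chi t_N$ is a homeomorphism from the set of all equilibria onto $Z(g)$.

For a bounded open set $O\subset Y$ with $Z(g)\cap\partial O=\emptyset$, consider the Leray–Schauder degree [20]

$$d(g,O):=\deg(I-\Phi_g,O,0).$$

We call $O$ *essential for $g$* if this degree is defined and nonzero. An essential set meets $Z(g)$ and keeps its degree under small $L^2$ perturbations of $g$. Any open ball containing $\mathcal K$ has degree $1$.

Finally, we record the pointwise inequality behind Renard's criterion [13]. For a tangential vector $a$, put $S_aw:=w+\kappa(a\cdot w_T)N$.

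**Lemma 2.4 (comparison of contact states)** *Let $(v,t),(\tilde v,\tilde t)\in\mathcal G_\kappa$ with $\tilde t_N>0$, and let $a:=-\tilde t_T/(\kappa\tilde t_N)$. Then $(t-\tilde t)\cdot S_a(v-\tilde v)\le0$.*

*Proof* The expression equals

$$(t_N-\tilde t_N)(v_N-\tilde v_N)+(t_T+\kappa t_Na)\cdot v_T-(t_T+\kappa t_Na)\cdot\tilde v_T.$$

The first term is nonpositive by complementarity. The second equals $\kappa t_N(a\cdot v_T-|v_T|)\le0$. Since $a\cdot\tilde v_T=|\tilde v_T|$, the subtracted term equals $t_T\cdot\tilde v_T+\kappa t_N|\tilde v_T|\ge0$. $\square$

## 3. Persistence of sticking

In this section we show that an equilibrium which nearly sticks at one scale does so at all smaller scales. Discs are centred at a point $x_0\in\Gamma$, and the radii $r\le\rho$ are powers of $1/8$. Given an equilibrium $u$ for $g$ and vectors $t_0,g_0\in\mathbb R^3$, define

$$U_r:=r^{-2}\|u\|_{L^2(B_r)},\qquad\gamma_r:=r^{-3/2}\|g-g_0\|_{L^{4/3}(B_r)},$$

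$$\phi_r:=\Lambda((1-\eta_r)u)-g_0-t_0,\qquad F_r:=\sup_{B_{r/4}}|\phi_r|.$$

With this notation,

$$t-t_0=\Lambda(\eta_ru)+\phi_r-(g-g_0).\tag{3.1}$$

Put $\mathcal E(\rho,r):=U_\rho+F_\rho+\gamma_\rho+\gamma_{\rho/8}+\dots+\gamma_r$, and let $\mathcal E(\rho,0)$ be the corresponding infinite sum.

**Lemma 3.1 (superlinear decay)** *Let $m(x_0)>0$, and let $t_0$ be interior to the friction cone at $x_0$. There are $\varepsilon_0,\rho_0,C>0$, independent of $u,g,g_0$, with the following property. If $r\le\rho\le\rho_0$ and $\mathcal E:=\mathcal E(\rho,r)\le\varepsilon_0$, then*

$$U_r+F_r\le C\big(U_\rho+F_\rho+\mathcal E^{4/3}\big),\qquad\|\eta_{r/4}u\|_{1/2}\le Cr^{3/2}.$$

*Proof* Let $\hat u:=u+\mu m|u_T|N$, so that $|\hat u|\le2|u|$. Near $x_0$ we have $t\cdot\hat u=0$ and $t_0\cdot\hat u\ge c_1|u|$ for some $c_1>0$. If $r$ is small and $F_r\le c_1/4$, then (3.1) gives

$$\Lambda(\eta_ru)\cdot\hat u+\tfrac{c_1}2|u|\le2|g-g_0||u|\quad\text{on }B_{r/4}.$$

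Multiply by $\varphi^2$, where $\varphi:=\eta_{r/4}$, and integrate. By (2.2) and Hölder's inequality,

$$\|\varphi\Lambda(\eta_ru)-\Lambda(\varphi u)\|_{L^{4/3}(B_r)}\le Cr^{3/2}U_r.\tag{3.2}$$

Thus (2.3) yields

$$\|\varphi u\|_{1/2}^2+\int\varphi^2|u|\le Cr^{3/2}(U_r+\gamma_r)\|\varphi u\|_{L^4}.$$

Since $H^{1/2}\subset L^4$, we conclude that

$$\|\varphi u\|_{1/2}\le Cr^{3/2}(U_r+\gamma_r),\qquad\int\varphi^2|u|\le Cr^3(U_r+\gamma_r)^2.\tag{3.3}$$

Now use $\|u\|_{L^2}\le\|u\|_{L^1}^{1/3}\|u\|_{L^4}^{2/3}$ on $B_{r/8}$, and apply the kernel bound to $(\eta_r-\eta_{r/8})u$. This gives

$$U_{r/8}\le C(U_r+\gamma_r)^{4/3},\qquad F_{r/8}\le F_r+CU_r.\tag{3.4}$$

Iterate (3.4) from $\rho$ down to $r$. As long as $F\le c_1/4$ and $U+\gamma$ is small, the next value of $U$ is at most $(U+\gamma)/2$. The values of $U$ then sum to at most $2\mathcal E$, and $F\le C\mathcal E$. For small $\varepsilon_0$, both conditions therefore persist by induction.

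Using (3.4) again, the values of $U$ sum to at most $U_\rho+C(3\mathcal E)^{4/3}$. This proves the first estimate. The second follows from (3.3). $\square$

Let $[\,\cdot\,]_r$ denote the average with weight $\eta_{r/4}$. Since $\|\eta_{r/4}\|_1\le C$ and $\Lambda$ is symmetric, we have $|[\Lambda(\eta_ru)]_r|\le CU_r$. Hence (3.1) implies

$$\big|[t]_r-t_0-[\phi_r]_r\big|\le C(U_r+\gamma_r).\tag{3.5}$$

**Lemma 3.2 (typical points of the stick zone)** *Let $u$ be an equilibrium for $g\in X$. For almost every $x_0$ in its stick zone, the choice $t_0=t(x_0)$, $g_0=g(x_0)$ gives $\mathcal E(\rho,0)\to0$ as $\rho\to0$.*

*Proof* Regard $\gamma_r$, with $g_0=g(x_0)$, as a function of $x_0$. Then

$$\int_\Gamma\gamma_r^2\,dx_0\le Cr^{-2}\iint_{|x-y|<r}|g(x)-g(y)|^2\le Cr^{2s}\|g\|_s^2.\tag{3.6}$$

So $\sum_r\gamma_r$ converges almost everywhere.

A function in $H^1$ is differentiable in the $L^2$ sense almost everywhere, and its gradient vanishes almost everywhere on its zero set [21]. Hence $U_\rho\to0$ at almost every point of the stick zone. At such a point $\int_{B_r}|u|=o(r^3)$, so the oscillation of $\phi_\rho$ on $B_{\rho/4}$ is at most

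$$C\rho\int_{\Gamma\setminus B_{\rho/2}}|u(y)|\,|y-x_0|^{-4}dy\to0.$$

If $x_0$ is also a Lebesgue point of $t$, then $[\phi_\rho]_\rho\to0$ by (3.5). Thus $F_\rho\to0$. $\square$

**Proposition 3.3 (openness of the set of sticking loads)** *The set $\mathcal U$ is nonempty and open in $X$.*

*Proof* For $g=-\chi N$, taking $v=0$ in (2.4) gives $\langle\Lambda u,u\rangle\le-\langle\chi,u_N\rangle\le0$. The only equilibrium is $u=0$, and its stick zone is $\{m>0\}$. So $\mathcal U\ne\emptyset$.

Suppose that $g_k\to g\in\mathcal U$ in $X$ and that each $g_k$ has an equilibrium $u_k$ whose stick zone is null. By compactness of $\mathcal K$ and (2.5), a subsequence of $u_k$ converges in $H^{1/2}$ to an equilibrium $u$ for $g$. By (3.6), we may also assume that for almost every $x_0$ we have $g_k(x_0)\to g(x_0)$, and that the sums $\sum_r\gamma_r$ formed with $g_k-g$ tend to zero.

Choose such an $x_0$ in the stick zone of $u$ that satisfies Lemma 3.2, is a Lebesgue point of every $t_k$, and lies in no stick zone of the $u_k$. Put $t_0:=t(x_0)$. Given a small $\varepsilon>0$, fix $\rho\le\rho_0$ with $\mathcal E(\rho,0)<\varepsilon$ for $u$. For large $k$ the same inequality holds for $u_k$, with $g_0=g_k(x_0)$. Lemma 3.1 and (3.5) then give $|t_k(x_0)-t_0|\le C\varepsilon$. For small $\varepsilon$ this puts $t_k(x_0)$ in the interior of the cone, a contradiction. $\square$

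## 4. Slip patterns of negative degree in a half-space

Throughout this section $\kappa\in(0,\mu_0]$ is constant. Let $E$ be the completion of $C_c^\infty(\mathbb R^2;\mathbb R^3)$ in the norm

$$\|w\|^2:=\iint|w(x)-w(y)|^2|x-y|^{-3}dx\,dy,$$

and let $E_T$ be its subspace of tangential fields. The space $E$ embeds in $L^4$ and, compactly, in $L^2_{\rm loc}$. The space $L^{4/3}$ embeds densely in $E^*$. By (2.1), $\langle\Lambda_0w,w\rangle\ge c_0\|w\|^2$ for some $c_0>0$.

For a tangential field $a\in C_c^\infty$, the triangle inequality gives

$$\|a\cdot w_T\|\le\|a\|_{L^\infty}\|w\|+\Big(\int\varpi_a|w_T|^2\Big)^{1/2},\qquad\varpi_a(y):=\int\frac{|a(x)-a(y)|^2}{|x-y|^3}dx.\tag{4.1}$$

The weight $\varpi_a$ is bounded and $O(|y|^{-3})$, so the last term in (4.1) is sequentially weakly continuous on $E$. We call the norm of $w\mapsto a\cdot w_T$ the *multiplier norm* of $a$. By dilation, multiplication by $\eta_R$ has a norm $C_\eta$ independent of $R$. Put $C_1:=2+2C_\eta$.

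A *direction field* is a smooth unit field $n\colon\mathbb R^2\to\mathbb R^2$ equal to $e_1$ outside a compact set. Write $n^\perp:=(-n_2,n_1)$. Given a bounded, compactly supported $V\ge0$, define operators from $E_T$ to $E_T^*$ by

$$L_\lambda w:=Aw+\lambda\kappa\beta\,n\operatorname{div}w\quad(0\le\lambda\le1),\qquad Lw:=L_1w+Vn^\perp(n^\perp\cdot w).$$

We shall see that $L$ is the linearization of the contact problem at a state slipping in the direction $n$. Its last term comes from the curvature of the cone.

**Lemma 4.1 (stabilization of finite rank)** *For every direction field $n$ there are $\psi_1,\dots,\psi_l\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ such that $\Psi w:=(\langle\psi_i,w_T\rangle)_{i\le l}$ satisfies*

$$\langle\Lambda_0w,S_aw\rangle+|\Psi w|^2\ge\tfrac{c_0}2\|w\|^2\quad\text{for all }w\in E\tag{4.2}$$

*whenever $a=\lambda(n-e_1)+a'$, where $\lambda\in[0,1]$ and $a'$ has multiplier norm at most $C_1$. Furthermore, every $L_\lambda$ is invertible, and $\|L_\lambda^{-1}z\|\le C\|z\|_{L^{4/3}}$ with $C$ independent of $n$.*

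*Proof* Let $(\psi_i')$ be a sequence of test functions dense in $E_T^*$, and take $\psi_i:=l\psi_i'$ for $i\le l$. For large $l$,

$$\Big(\int\varpi_{n-e_1}|w_T|^2\Big)^{1/2}\le\|w\|+|\Psi w|.$$

Otherwise the left side would equal $1$ along a weakly null sequence in $E_T$. By (4.1), it follows that $\|a\cdot w_T\|\le(3+C_1)\|w\|+|\Psi w|$. Since

$$\langle\Lambda_0w,S_aw\rangle\ge c_0\|w\|^2-C\kappa\|w\|\,\|a\cdot w_T\|,\tag{4.3}$$

we obtain (4.2) with $\mu_0$ independent of $n$.

Taking $a=\lambda n$ and $w\in E_T$ shows that $L_\lambda+\Psi^*\Psi$ is coercive. Thus $L_\lambda$ is Fredholm of index zero. Put $\sigma:=\kappa\beta/\alpha>0$ and $\mathcal R:=\operatorname{div}|\nabla|^{-1}$. Then

$$L_\lambda A^{-1}=I+\lambda\sigma\,n\mathcal R.\tag{4.4}$$

The Riesz transforms are bounded on $L^{4/3}$, so for small $\mu_0$ the operator (4.4) has an inverse of norm at most $2$ on that space. Hence $L_\lambda$ has dense range, and is therefore invertible with the stated bound. $\square$

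For a compact linear operator $T$ with $I+T$ invertible, recall that $\deg(I+T)=(-1)^j$, where $j$ is the total algebraic multiplicity of the real eigenvalues of $T$ below $-1$.

**Lemma 4.2 (reversal of orientation)** *There are $n$ and $V$ such that $L$ is invertible and $\deg(L_1^{-1}L)=-1$.*

*Proof* We split the proof into three steps.

*Step 1: averaging.* For a small $\vartheta>0$, consider the $2\pi$-periodic unit field

$$n^\circ(y):=\big(\cos\vartheta\operatorname{sgn}\cos y,\ -\sin\vartheta\operatorname{sgn}\sin2y\big).$$

A bar will denote the mean over a period. Define $H$ by $He^{ijy}=i\operatorname{sgn}(j)e^{ijy}$. Let $\pi_0,\pi_1$ be the periodic $L^2$ solutions of

$$\pi_0+\sigma H(n_2^\circ\pi_0)=1,\qquad\pi_1+\sigma H(n_2^\circ\pi_1)=-\sigma H(n_1^\circ n_2^\circ).\tag{4.5}$$

The operator $\pi\mapsto H(n_2^\circ\pi)$ has norm $O(\vartheta)$, preserves evenness, and commutes with translation by a half-period. So $\pi_0$ and $\pi_1$ are even, and $\pi_0$ is invariant under that translation. Since $n_2^\circ$ is odd and $n_1^\circ$ changes sign under the translation,

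$$\overline{n^\circ\pi_0}=0,\qquad\overline{n_2^\circ\pi_1}=0.$$

Moreover $n_1^\circ n_2^\circ=-\cos\vartheta\sin\vartheta\operatorname{sgn}\sin y$. The Fourier series of the two square waves give

$$\overline{n_1^\circ\pi_1}=\sigma\vartheta\,\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}+O(\vartheta^2).$$

The sum is positive. We can therefore fix $\vartheta$ so small that the matrix

$$\Sigma:=\operatorname{diag}\big(\sin^2\vartheta-\overline{n_1^\circ\pi_1},\ \cos^2\vartheta\big)$$

has one negative and one positive eigenvalue.

Let $n_k$ be a direction field that equals $n^\circ(kx_2)$ on $B_k$, except on a set of area at most $1/k$. It is obtained by smoothing and cutting off an angle function. Let $L_{1,k}$ be the corresponding operator $L_1$. We claim that

$$L_{1,k}^{-1}\big(n_k^\perp(n_k^\perp\cdot\zeta_k)\big)\rightharpoonup A^{-1}\Sigma\zeta\ \text{ in }E_T\quad\text{whenever }\zeta_k\to\zeta\text{ in }L^{4/3}.\tag{4.6}$$

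By the uniform bound in Lemma 4.1, it suffices to consider a constant sequence $\zeta=(\zeta^1,\zeta^2)\in C_c^\infty$.

Let $b$ be a periodic $L^2$ vector field, and let $\phi$ be a continuous function that is $O(|x|^{-2})$. Then

$$\mathcal R\big(b(kx_2)\phi\big)=\mathcal R(\bar b\phi)+(Hb_2)(kx_2)\,\phi+o(1)\quad\text{in }L^{4/3}.\tag{4.7}$$

Indeed, $\|b(kx_2)\phi\|_{L^{4/3}}\le C_\phi\|b\|_{L^2}$, so we may take $b$ to be a single Fourier mode. We may then take $\phi$ to be a Schwartz function with compact spectrum. For a mode $j\ne0$, the symbol of $\mathcal R$ translated by $jke_2$ converges smoothly to $i\operatorname{sgn}(j)e_2$ on that spectrum, which proves (4.7).

Put $\zeta^0:=\sigma\mathcal R(\Sigma\zeta)$, which is smooth and $O(|x|^{-2})$. Evaluating periodic functions at $kx_2$, set

$$z_k:=n^{\circ\perp}(n^{\circ\perp}\cdot\zeta)-n^\circ(\pi_0\zeta^0+\pi_1\zeta^1).$$

Its mean in the periodic variable is $\Sigma\zeta$, so $z_k\rightharpoonup\Sigma\zeta$ in $L^{4/3}$. Since $(n_1^\circ)^2$ is constant, (4.5) and (4.7) give

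$$\sigma\mathcal Rz_k=\pi_0\zeta^0+\pi_1\zeta^1+o(1).$$

The $4/3$ powers of the absolute values of these functions are equi-integrable and uniformly small at infinity. Replacing $n^\circ(kx_2)$ by $n_k$ thus costs $o(1)$, and

$$z_k+\sigma n_k\mathcal Rz_k=n_k^\perp(n_k^\perp\cdot\zeta)+o(1)\quad\text{in }L^{4/3}.$$

Together with (4.4), this proves (4.6).

*Step 2: choice of $V$.* For $V\in C(\overline{B_1})$, extended by zero, the operator $T:=A^{-1}V\Sigma$ is compact and self-adjoint for the inner product $\langle A\cdot,\cdot\rangle$. The function

$$V\mapsto\sup\Big\{-\int V\,\Sigma w\cdot w\ \Big|\ \langle Aw,w\rangle=1\Big\}$$

is convex and continuous, and it is positive when $V>0$. By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set [22]. Choose a point of differentiability $V>0$.

Each normalized eigenfunction $w$ for the lowest eigenvalue of $T$ gives a subgradient $-\Sigma w\cdot w$. All these functions therefore coincide on $B_1$. Suppose there were two orthonormal eigenfunctions $w,w'$. Using also $(w+w')/\sqrt2$, we would get

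$$\Sigma w\cdot w=\Sigma w'\cdot w',\qquad\Sigma w\cdot w'=0\quad\text{a.e. on }B_1.$$

At a point where $\Sigma w\cdot w<0$, this would make $\Sigma$ negative definite. So the lowest eigenvalue is simple. After multiplying $V$ by a suitable positive number, this eigenvalue lies below $-1$ and all others lie above $-1$. Then $\deg(I+T)=-1$.

*Step 3: return to finite $k$.* Put $T_kw:=L_{1,k}^{-1}(Vn_k^\perp(n_k^\perp\cdot w))$. We show that for large $k$ the operators $I+(1-\lambda)T+\lambda T_k$, $0\le\lambda\le1$, are injective.

If not, there are unit vectors $w_k$ in their kernels, and along a subsequence $w_k\rightharpoonup w$. Then $Vw_k\to Vw$ in $L^{4/3}$, and (4.6) gives $(I+T)w=0$, so $w=0$. But then $\|w_k\|\le C\|Vw_k\|_{L^{4/3}}\to0$, a contradiction. Thus $\deg(I+T_k)=-1$, and we take $n=n_k$. $\square$

Fix these $n$ and $V$, take $\Psi$ from Lemma 4.1, and define

$$W:=(L+\Psi^*\Psi)^{-1}\Psi^*,\qquad M:=I-\Psi W.$$

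Then

$$LW=\Psi^*M\qquad\text{and}\qquad\det M<0.\tag{4.8}$$

The identity is immediate. To find the sign, put $P:=\Psi^*\Psi$ and factor

$$I-W\Psi=(L+P)^{-1}L=\big[(L+P)^{-1}(L_1+P)\big]\big[(L_1+P)^{-1}L_1\big]\big[L_1^{-1}L\big].$$

Each factor is an invertible compact perturbation of the identity. The first has degree $1$, as we see by scaling $V$ to zero. The second has degree $1$, as we see by deforming $L_1$ to $A$ through $L_\lambda$ and then scaling $P$ to zero. The third has degree $-1$. Finally, $\deg(I-W\Psi)=\operatorname{sgn}\det M$.

The next result transfers (4.8) to the nonsmooth problem. It applies to all approximate solutions and makes no assumption on where they slip or separate.

**Proposition 4.3 (slip pattern)** *Let $t_0$ be interior to the cone* (1.1). *There are $v^*,G\in C_c^\infty(\mathbb R^2;\mathbb R^3)$ and numbers $R_0,\delta,\omega,\Xi>0$, with $v^*$, $G$ and all $\psi_i$ supported in $B_{R_0}$, for which the following holds.*

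*Let $\xi\in\mathbb R^l$, and let $\varphi\in C_c^\infty$ equal $1$ on $B_{R_0}$. Suppose that $(v,t)\in\mathcal G_\kappa$ a.e. on $\operatorname{supp}\varphi$, that $\varphi v\in E$ and $\varphi t\in L^2$, and that*

$$\big|\langle\varphi(t-t_0)-\Lambda_0(\varphi v)+G+\Psi^*\xi,\ z\rangle\big|\le\omega\|z\|\tag{4.9}$$

*for all $z\in E$ supported in $\operatorname{supp}\varphi$. Put $\Theta:=\Psi(\varphi v-v^*)$ and $\tau:=\Theta+\xi$.*

(a) *If $\xi+\lambda\Theta=0$ for some $\lambda\in[0,1]$, then $|\xi|<\Xi$.*

(b) *If $|\tau|\le\delta$, then $|\xi|<\Xi$ and $|\xi-M\tau|<\delta/\|M^{-1}\|$.*

*Proof* Write $t_0=p_0(-\kappa a_0,1)$, where $p_0>0$ and $|a_0|<1$. Let $\varepsilon\in(0,1)$. The constants in the $O(\cdot)$ terms below do not depend on $\varepsilon$ or $\delta$.

Choose a linear map $W'$ from $\mathbb R^l$ to tangential test functions with $\|W'-W\|\le\varepsilon$. Let $B_{R_1}$ contain the supports of $V$, $n-e_1$, the $\psi_i$ and all $W'\tau$. Choose a smooth $V'>0$ with $\|V'-V\|_{L^2(B_{R_1})}\le\varepsilon$. Choose also $0\le\ell\in C_c^\infty(B_{2R_1})$ with $\ell=\kappa p_0/V'$ on $B_{R_1}$. Define

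$$v^*:=(\ell n,0),\qquad a^*:=\eta_{4R_1}n+(1-\eta_{4R_1})a_0,\qquad t^*:=p_0(-\kappa a^*,1).$$

For small $\tau\in\mathbb R^l$ and $w:=W'\tau$, let $a^\tau:=(\ell n+w)/|\ell n+w|$ on $B_{R_1}$, and $a^\tau:=a^*$ elsewhere. Put

$$v^\tau:=(\ell n+w,0),\qquad t^\tau:=(p_0+\beta\operatorname{div}w)(-\kappa a^\tau,1).$$

Then $(v^\tau,t^\tau)\in\mathcal G_\kappa$ everywhere, $t_N^\tau>0$, and the pair equals $(0,t_0)$ outside $B_{4R_1}$. Since

$$a^\tau-(n-e_1)=a_0+\eta_{4R_1}(e_1-a_0)+(a^\tau-a^*),$$

inequality (4.2) applies to $a^\tau$ for small $\tau$. The norm of $S_{a^\tau}$ is then bounded independently of $\varepsilon$.

By (2.1) and Taylor's formula, $\Lambda_0(v^\tau-v^*)-(t^\tau-t^*)$ is tangential. It equals

$$Aw+\kappa\beta n\operatorname{div}w+V'n^\perp(n^\perp\cdot w)$$

up to a remainder supported in $B_{R_1}$ and bounded by $C_\varepsilon|\tau|^2$. By (4.8), we can choose $\delta>0$ so small that all of the above holds for $|\tau|\le\delta$, and

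$$\Lambda_0(v^\tau-v^*)-(t^\tau-t^*)=\Psi^*M\tau+O(\varepsilon\delta)\quad\text{in }E^*.\tag{4.10}$$

Put $\omega:=\varepsilon\delta$. Choose $G\in C_c^\infty$ within distance $\omega$ of $\Lambda_0v^*-(t^*-t_0)$ in $E^*$, and choose $R_0\ge4R_1$ with $\operatorname{supp}G\subset B_{R_0}$.

Consider case (b), and put $z:=\varphi v-v^\tau=\varphi(v-v^\tau)$. Then

$$\Psi z=\Theta-\Psi W'\tau=M\tau-\xi+O(\varepsilon\delta).\tag{4.11}$$

Combining (4.9)–(4.11) gives

$$\varphi(t-t^\tau)=\Lambda_0z+\Psi^*\Psi z+O(\varepsilon\delta)$$

as functionals on fields supported in $\operatorname{supp}\varphi$. Test this identity with $S_{a^\tau}z$. The left side is nonpositive by Lemma 2.4, and $\Psi S_{a^\tau}z=\Psi z$. So (4.2) gives $\|z\|=O(\varepsilon\delta)$. By (4.11), $|\xi-M\tau|=O(\varepsilon\delta)$. A small choice of $\varepsilon$ proves the second inequality in (b), which also bounds $\xi$.

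In case (a), apply Lemma 2.4 with the state $(0,t_0)$, and use (4.3) for the constant field $a_0$. Together with (4.9), this gives

$$\tfrac{c_0}2\|\varphi v\|^2\le C\big(\|G\|_{E^*}+\omega\big)\|\varphi v\|+\xi\cdot\Psi(\varphi v).$$

The last term equals $-\lambda\Theta\cdot(\Theta+\Psi v^*)$ and is at most $|\Psi v^*|^2/4$. Thus $\varphi v$, $\Theta$ and $\xi$ are bounded in terms of the objects already chosen. Take $\Xi$ larger than both bounds on $\xi$. $\square$

## 5. Generic multiplicity of equilibria

We now insert the pattern of Section 4 into a stick zone of the body.

**Proposition 5.1 (splitting of the degree)** *Let $3/2<q<3$. Suppose that $g\in\mathcal U$, $\|g\|_0<c_*$, $Z(g)$ is at most countable, and $O$ is essential for $g$. Then every neighbourhood of $g$ in $X$ contains a load for which $O$ has two disjoint essential subsets.*

*Proof* *Step 1: choice of the perturbation.* The compact set $Z(g)\cap O$ is countable, so it can be partitioned into finitely many compact sets of arbitrarily small diameter. By additivity of the degree, one of them has an essential neighbourhood that isolates it. Repeating this argument gives a point $\bar p\in Z(g)\cap O$ with arbitrarily small essential neighbourhoods.

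Let $\bar u$ be the corresponding equilibrium. Choose $x_0$ in its stick zone as in Lemma 3.2, and put

$$t_0:=\bar t(x_0),\qquad g_0:=g(x_0),\qquad\kappa:=\mu m(x_0).$$

Use normal coordinates centred at $x_0$ and a smooth orthonormal frame with third vector $N$. Apply Proposition 4.3 to $\kappa$ and $t_0$.

Let $R\ge8R_0$ be a large number, to be fixed below. Choose $\rho\le\rho_0$ such that $\mathcal E(\rho,0)<R^{-2}$ for $(\bar u,g)$. The quantities $U_\rho$ and $F_\rho$ depend continuously on $u\in L^2$. By (2.5), there is an essential neighbourhood $O'\subset O$ of $\bar p$ such that, for all loads sufficiently close to $g$ in $L^2$:

- there is no fixed point on $\partial O'$, and the degree of $O'$ equals $d:=d(g,O')\ne0$;
- every equilibrium corresponding to a fixed point in $O'$ satisfies $U_\rho+F_\rho<R^{-2}$.

Let $r\le\rho$ be a small power of $1/8$, put $h:=r/R$, and define

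$$g^\xi(x):=g(x)+(G+\Psi^*\xi)(x/h),\qquad|\xi|\le\Xi.$$

By scaling,

$$\|g^\xi-g\|_X=O(h^{3/q-1})\to0\quad\text{as }h\to0.\tag{5.1}$$

So the two properties above hold for all $g^\xi$ when $h$ is small.

*Step 2: verification of* (4.9). Let $u$ be any equilibrium for $g^\xi$ corresponding to a fixed point in $O'$. The constants $C$ in this step are independent of $u,\xi,R,h$.

At a radius $r'\ge r$, the perturbation increases $\gamma_{r'}$ by at most $C(h/r')^{3/2}$. Hence $\mathcal E(\rho,r)\le CR^{-3/2}$. For large $R$, Lemma 3.1 gives

$$U_r+F_r\le CR^{-2},\qquad\|\eta_{r/4}u\|_{1/2}\le Cr^{3/2}.\tag{5.2}$$

From (3.1) and (3.2) we obtain

$$\big\|\eta_{r/4}(t-t_0)-\Lambda(\eta_{r/4}u)+g^\xi-g\big\|_{L^{4/3}(B_r)}\le Cr^{3/2}R^{-2}.\tag{5.3}$$

Put $v(x):=u(hx)/h$ and $\varphi:=\eta_{R/4}$. By (5.2), $\|\varphi v\|\le CR^{3/2}$.

In our coordinates, $\Lambda-\Lambda_0$ is locally a sum of first-order operators multiplied by coordinate functions and of an operator bounded on $L^2$. Let $w,z\in E$ be supported in $B_R$, and write $w_h(x):=hw(x/h)$. It follows that, for fixed $R$,

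$$h^{-3}\langle\Lambda w_h,z_h\rangle=\langle\Lambda_0w,z\rangle+O(h)\|w\|\|z\|.$$

The frame components of $t_0$ vary by $O(h)$ on $B_r$. Rescaling (5.3) therefore shows that the pair $(v,t(h\,\cdot))$ satisfies (4.9) with $\omega$ replaced by $CR^{-1/2}+O(h)$.

In particular, $\varphi\,t(h\,\cdot)$ is bounded uniformly in $h$ as a functional on fields supported in $\operatorname{supp}\varphi$. Multiplication by $m(hx)/m(x_0)-1$ has norm $O(h)$ on these fields. So we may multiply the normal traction by $m(hx)/m(x_0)$ at the cost of another error $O(h)$. The resulting pair lies in $\mathcal G_\kappa$.

Fix $R$ so large that $CR^{-1/2}\le\omega/2$, and then take $h$ small. Proposition 4.3 now applies to every such equilibrium $u$.

*Step 3: calculation of the degree.* For $p\in\overline{O'}$ and $|\xi|\le\Xi$, rescale the Tresca solution $u(\mu m\Pi p,g^\xi)$ as above to get $v$. Define

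$$\mathcal F(p,\xi):=p-\Phi_{g^\xi}(p),\qquad\Theta(p,\xi):=\Psi(\varphi v-v^*),\qquad\tau(p,\xi):=\Theta(p,\xi)+\xi.$$

The maps $\Theta$ and $\tau$ are continuous and bounded. Conclusions (a) and (b) of Proposition 4.3 hold at every zero of $\mathcal F$. Put

$$\mathcal D:=O'\times\{|\xi|<\Xi\},\qquad\mathcal D_1:=\mathcal D\cap\{|\tau|<\delta\}.$$

By (a), the homotopy $(\mathcal F,\xi+\lambda\Theta)$ has no zero on $\partial\mathcal D$. The reduction, homotopy and excision properties give

$$d=\deg((\mathcal F,\xi),\mathcal D,0)=\deg((\mathcal F,\tau),\mathcal D,0)=\deg((\mathcal F,\tau),\mathcal D_1,0).$$

By (b), a zero of $\mathcal F$ on $\partial\mathcal D_1$ has $|\tau|=\delta$ and $|\xi-M\tau|<|M\tau|$. The linear homotopy from $\xi$ to $M\tau$ is thus admissible. Since $\det M<0$,

$$\deg((\mathcal F,\xi),\mathcal D_1,0)=\deg((\mathcal F,M\tau),\mathcal D_1,0)=-d.$$

Take the load $g^\xi$ with $\xi=0$. By reduction, the set $\{p\in O'\mid|\Theta(p,0)|<\delta\}$ has degree $-d$. By (b), no fixed point in $O'$ has $|\Theta(p,0)|=\delta$. By additivity, the set $\{p\in O'\mid|\Theta(p,0)|>\delta\}$ has degree $2d$. In view of (5.1), this completes the proof. $\square$

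We are ready to prove the main result. A subset of an open set is *residual* if it contains a countable intersection of dense open subsets.

**Theorem 5.2 (generic nonuniqueness)** *Under the assumptions of Section 2, there is $\mu_0>0$ such that the following hold for every $\mu\in(0,\mu_0]$ and every $q\in(3/2,3)$.*

(a) *The sticking body forces form a nonempty open subset of $L^q(\Omega;\mathbb R^3)$.*

(b) *For all forces in a residual subset of it, the set of equilibria contains a homeomorphic copy of the Cantor set.*

(c) *For each $k\in\mathbb N$, all forces in a dense open subset of it have at least $k$ equilibria. In particular, there is a polynomial body force such that it and all forces close to it in $L^q$ have at least $k$ equilibria.*

*Proof* The map $f\mapsto g$ is a bounded linear surjection and hence is open. Preimages of dense open subsets of $\mathcal U$ are therefore dense and open in the set of sticking forces, so we may argue in $X$. Assertion (a) is Proposition 3.3.

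Since $c_*$ is arbitrary, it suffices to work in $\mathcal U_*:=\{g\in\mathcal U\mid\|g\|_0<c_*\}$. Let $\mathcal C$ be the set of $g\in\mathcal U_*$ for which $Z(g)$ is at most countable. Let $\mathcal V$ be the interior of its closure in $\mathcal U_*$. The union of the open sets $\mathcal V$ and $\mathcal U_*\setminus\overline{\mathcal C}$ is dense in $\mathcal U_*$. Every load in the second set has uncountably many equilibria. It remains to consider $\mathcal V$.

Let $\mathcal O$ be the countable family of finite unions of balls in $Y$ with rational radii and centres in a fixed countable dense set. For $O\in\mathcal O$, let $\mathcal V_O$ be the set of $g\in\mathcal V$ for which $O$ is essential. Let $\mathcal V_O'\subset\mathcal V_O$ consist of the loads for which two essential members of $\mathcal O$ have disjoint closures contained in $O$. Both sets are open.

The set $\mathcal V_O'$ is dense in $\mathcal V_O$. Indeed, $\mathcal C$ is dense in $\mathcal V$, so Proposition 5.1 applies on a dense subset of $\mathcal V_O$. By compactness and excision, the two essential sets it provides can be shrunk to members of $\mathcal O$ with disjoint closures in $O$. Consequently

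$$\mathcal V_\infty:=\mathcal V\setminus\bigcup_{O\in\mathcal O}(\mathcal V_O\setminus\mathcal V_O')$$

is residual in $\mathcal V$.

Let $g\in\mathcal V_\infty$. Starting from a ball that contains $\mathcal K$ and splitting repeatedly, we obtain an infinite binary tree of essential sets. Along each branch, their closures meet $Z(g)$ in nested nonempty compact sets. Different branches give different fixed points. So $Z(g)$ is uncountable. Every uncountable compact metric space contains a Cantor set, which proves (b).

The $2^j$ disjoint sets at level $j$ of the tree remain essential for all loads near $g$. Since $\mathcal V_\infty$ is dense in $\mathcal V$, this proves the first part of (c). The second part follows from the density of polynomials in $L^q(\Omega;\mathbb R^3)$. $\square$

Our last result shows that Theorem 5.2 does not extend in general to $q>3$ or to the whole space of forces.

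**Proposition 5.3 (open sets of uniqueness)** *Let $\Gamma=\Gamma_C\cup\Gamma_D$, let $m=1$ on $\Gamma_C$, and let $0<\mu\le\mu_0$.*

(a) *If $q>3$, all forces in some nonempty open set of sticking forces have a unique equilibrium.*

(b) *If $q>3/2$, all forces in some nonempty open set of nonsticking forces have a unique equilibrium.*

*Proof* In case (a), $X$ embeds in the continuous functions. For $g$ near $-\chi N$, the traction $\bar t=-g$ is interior to the cone on $\Gamma_C$. So $\bar u=0$ is an equilibrium with stick zone $\Gamma_C$.

In case (b), let $\bar u$ solve $\bar u=0$ on $\Gamma_D$ and $\Lambda\bar u=g$ on $\Gamma_C$. By ellipticity, $\bar u\in H^{1+s}\subset C^0$ depends continuously on $g\in X$. For $g$ near $\Lambda(\chi N)$ we have $\bar u_N>0$ on $\Gamma_C$. So $\bar u$ is an equilibrium with $\bar t=0$ on $\Gamma_C$.

Let $u$ be any equilibrium and put $w:=u-\bar u$, so that $t-\bar t=\Lambda w$. On $\Gamma_C$, the contact law gives $\Lambda w\cdot w\le-\mu(\Lambda w)_N|w_T|$ in case (a), and $\Lambda w\cdot w\le\mu(\Lambda w)_N|w_T|$ in case (b). In both cases (2.3) yields $w=0$. $\square$

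**Remark 5.4 (stability and scope)** By Theorem 5.2(c), the solution map is not single-valued on any $L^2$ neighbourhood of any sticking force. This includes the purely compressive load in Proposition 3.3, whose own equilibrium is unique.

The forces in Theorem 5.2 depend on $\mu$, so the theorem says nothing about a fixed force as $\mu\downarrow0$. It gives no lower bound on the distance between equilibria, and genericity is meant only in the sense of category. The case $q=3$, large friction coefficients and plane elasticity are not treated here.
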